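# How Much Extrapolation Can a Changing Network Bear? Round Robin Is Asymptotically the Worst Schedule for DFedCata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized federated learning method DFedCata extrapolates each client's model by a factor $\beta$ between aggregations. It was analyzed on a fixed network but tested on a changing one. We ask which $\beta$ are safe for every communication schedule, and which schedule is the worst. For $m$ clients and positive semidefinite gossip matrices, we prove that the threshold is
$$\frac13+\frac{\pi^2}{9m^2}+O(m^{-8/3}).$$
Both terms are attained by the ordinary round-robin tournament, which is unstable whenever $\beta>1/(1+2\cos(\pi/m))$. The safe range strictly exceeds the one given by the theory of inertial fixed-point iterations, and no common quadratic Lyapunov function can certify the excess. Our proof uses a Wirtinger inequality for the ranks of the clients. The result extends to gossip matrices with negative eigenvalues and, with the sharp order in the maximum degree, to sparse networks. In the safe range DFedCata converges with linear speedup on non-convex problems. Above the round-robin bound it can diverge almost surely for arbitrarily small learning rates, even with identical convex losses.

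## I. Introduction

In decentralized federated learning (DFL), clients alternate between local training and averaging with their neighbors. Li et al. [1] proposed DFedCata, which starts each local phase at the extrapolated point $x_i^t+\beta(x_i^t-x_i^{t-1})$. Their theory assumes one fixed mixing matrix and favors large $\beta$. Their main experiments take $\beta=0.99$ and redraw the network in every round.

The difference $x_i^t-x_i^{t-1}$ contains the last averaging step as well as the last gradient steps. DFedCata therefore puts momentum on the communication itself. On a fixed network with a positive semidefinite mixing matrix, this is stable for every $\beta<1$. On a changing network, a client keeps moving toward a neighbor that it no longer has. How large can $\beta$ be before some order of meetings drives the clients apart, and which order does so first?

Fixed-point theory guarantees stability for $\beta<1/3$ [2]–[4]. It uses only the spectra of the mixing matrices. Gossip matrices also have nonnegative entries, and we determine how much this adds. We make three contributions.

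- **The threshold and the worst schedule.** We find the threshold for $m$ clients, including the exact constant in its $m^{-2}$ term, for every lower bound on the eigenvalues of the mixing matrices. Round robin attains it to this order (Theorem 1).
- **The role of the topology.** On a graph of maximum degree $\Delta$, the threshold exceeds the fixed-point bound by at least a constant times $\Delta^{-2}$, whatever the size and spectral gap. This order is sharp on complete graphs, hypercubes and suitable tori (Theorem 2).
- **Consequences for learning.** We prove convergence of DFedCata on all jointly connected schedules in the safe range, and almost sure divergence under round robin above its bound (Theorems 3 and 4).

## II. Related Work

**Decentralized federated learning.** Koloskova et al. [5] analyze local SGD on changing networks without momentum. DFedAvgM [6] confines momentum to the local phase, so its averaging step remains nonexpansive. DFedCata [1] carries momentum across that step, which is what creates a threshold.

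**Inertial fixed-point iterations.** The bound $1/3$ is due to Alvarez and Attouch [2]. The best previous guarantee that we know for arbitrary schedules is the condition of Maulén, Fierro and Peypouquet [3] and Cortild and Peypouquet [4]. For operators $(1-a)I+aT_t$, with $T_t$ quasi-nonexpansive and sharing a fixed point, the iterates are bounded if
$$a<\frac{(1-\beta)^2}{1-\beta+2\beta^2}.\tag{1}$$
Tightness of (1) is tested in [4] on planar rotations, and rotating trajectories also yield counterexamples for the heavy-ball method [7]. Our Lemma 1 is the standard energy computation of this literature. Our unstable example realizes a rotating trajectory by symmetric pairwise gossip.

**Consensus with memory.** Memory accelerates consensus on fixed networks [8], [9] and has been studied for randomized gossip [10]. Square-root acceleration is impossible on arbitrary changing networks [11]. Dvinskikh et al. [12] recover it under slow variation by restarting, and exhibit a period-two instability of heavy-ball consensus. These works do not determine the worst-case threshold for $m$ clients.

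**Order-based potentials.** Rank-weighted sums appear in first-order consensus [13], where quadratic Lyapunov functions can fail for nonsymmetric weights [14]. Counting crossings of particles on a line is the idea behind the interaction functionals of Glimm [15] and Bony [16]. We combine these ideas with the cotangent weight from the classical proof of Wirtinger's inequality [17].

## III. Methodology

### A. Notations and Problem Setup

The $m$ clients minimize $f=\frac1m\sum_i f_i$. They are the vertices of a graph $\mathcal G$ of permitted links. A bar denotes an average over clients, $J=\mathbf 1\mathbf 1^\top/m$, and $\|\cdot\|$ is the Euclidean norm.

### B. DFedCata on a Changing Network

Fix $\beta\in(0,1)$, a learning rate $\eta>0$, a penalty $0\le\lambda<1/\eta$, and a number $K\ge1$ of local steps. All clients start from one point, $x_i^0=x_i^{-1}=\bar x^0$.

> **Algorithm 1** (DFedCata [1], round $t$, client $i$)
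> 1. Set $x_{i,0}^t=x_i^t+\beta(x_i^t-x_i^{t-1})$.
> 2. For $k=0,\dots,K-1$, draw a stochastic gradient $g_{i,k}^t$ of $f_i$ at $x_{i,k}^t$ and set $x_{i,k+1}^t=x_{i,k}^t-\eta\big(g_{i,k}^t+\lambda(x_{i,k}^t-x_{i,0}^t)\big)$.
> 3. Set $x_i^{t+1}=\sum_j (W_t)_{ij}\,x_{j,K}^t$.

With the gradients removed, each coordinate of the models follows the recursion
$$x^{t+1}=W_t\big(x^t+\beta(x^t-x^{t-1})\big),\qquad x^t\in\mathbb R^m.\tag{2}$$

## IV. Theoretical Analysis

We first give the definitions and assumptions, then the threshold for (2), and then its consequences for Algorithm 1. All proofs are in the Appendix.

### A. Definitions and Assumptions

**Definition 1 (Schedule).** Fix $\kappa\in(-1,1)$. A matrix $W$ is *admissible* if it is symmetric and entrywise nonnegative, $W\mathbf 1=\mathbf 1$, $W\succeq\kappa I$, and its off-diagonal support lies in $\mathcal G$. A *schedule* is any sequence of admissible matrices.

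The case $\kappa=0$ contains all lazy gossip matrices and all averaging within disjoint pairs or groups.

**Definition 2 (Threshold).** The value $\beta$ is *safe* if every solution of (2) is bounded for every schedule. The *threshold* $\beta_*$ is the infimum of the unsafe values, or $1$ if there are none.

**Definition 3 (Round robin).** An *$n$-labeling* of $\mathcal G$, for $n\ge3$, consists of labels $\chi(i)\in\mathbb Z_n$ and a spanning subgraph in which each client has exactly one neighbor of each other label and none of its own. In round $t$, client $i$ meets its neighbor with label $t-\chi(i)$, and sits out if that label is its own. If $R_t$ is the permutation matrix exchanging partners, the *round-robin schedule* is
$$W_t=\tfrac{1+\kappa}2I+\tfrac{1-\kappa}2R_t.$$

On the complete graph, with $n=m$, every pair meets once in $m$ rounds. For $\kappa=0$, partners simply average their models.

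The following assumptions are needed only for Algorithm 1.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $D=f(\bar x^0)-\inf f<\infty$.

**Assumption 2 (Bounded variance).** Given the past, the stochastic gradients of a local step are unbiased, independent across clients, and have variance at most $\sigma^2$.

**Assumption 3 (Bounded heterogeneity).** There are $G\ge0$ and $B\ge1$ with $\frac1m\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$.

**Assumption 4 (Joint connectivity).** There are $\tau\ge1$ and $\delta>0$ with $\sum_{t=k}^{k+\tau-1}(I-W_t)\succeq\delta(I-J)$ for all $k$.

Round robin satisfies Assumption 4 when its subgraph is connected, because $n$ consecutive matrices $I-W_t$ sum to $\frac{1-\kappa}2$ times the Laplacian of that subgraph.

### B. Threshold Analysis

The results are expressed through the strictly increasing function
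$$\mu(\beta)=\frac{1+\beta}{s}-\frac{(1-\beta)^2}{\beta},\qquad s=\frac{1+\kappa}{1-\kappa}.$$
For $\kappa=0$ it equals $3-1/\beta$. The known condition (1), with $a=(1-\kappa)/2$, is exactly $\mu(\beta)<0$.

**Primary Challenges.** An energy identity reduces stability to showing that total squared acceleration exceeds $\mu(\beta)$ times total squared velocity. Spectral information gives no positive lower bound on this ratio. Our bound comes from the following picture. Since $\beta<1$, a client keeps its speed only if averaging pushes it forward. Unless energy is dissipated, this requires another client at the same position moving the other way. The client then advances one place in the order of the $m$ values, so it must turn around within $m$ rounds. Wirtinger's inequality on an interval of length $m$ suggests the ratio $\pi^2/m^2$. The difficulty is to keep this constant when weights are arbitrary, meetings are approximate, and clients overtake one another. Lemma 3 does so by following order statistics at each velocity level.

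**Theorem 1.** *For each $\kappa\in(-1,1)$ there is $C_\kappa$ such that the following hold for all $m\ge3$.*

*(a) If $\mu(\beta)\le \pi^2m^{-2}-C_\kappa m^{-8/3}$, then $\beta$ is safe on every graph with $m$ vertices.*

*(b) If $\mu(\beta)>4\sin^2\frac{\pi}{2m}$, then (2) has an exponentially growing solution under round robin on the complete graph.*

*Hence $\mu(\beta_*)=\pi^2/m^2+O_\kappa(m^{-8/3})$ on the complete graph. For $\kappa=0$,*
$$\beta_*\le\frac1{1+2\cos(\pi/m)}\qquad\text{and}\qquad\beta_*=\frac13+\frac{\pi^2}{9m^2}+O(m^{-8/3}).$$

**Theorem 2.** *For each $\kappa\in(-1,1)$ there is $c_\kappa>0$ such that the following hold.*

*(a) If $\mathcal G$ has maximum degree $\Delta\ge1$ and $\mu(\beta)\le c_\kappa/\Delta^2$, then $\beta$ is safe.*

*(b) If $\mathcal G$ has an $n$-labeling and $\mu(\beta)>4\sin^2\frac\pi{2n}$, then (2) has an exponentially growing solution under its round-robin schedule.*

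**Proposition 1.** *Let $\mathcal G$ be complete, $m\ge3$ and $\mu(\beta)>0$. No positive definite quadratic form in $(x^t,x^{t-1})\in\mathbf 1^\perp\times\mathbf 1^\perp$ is nonincreasing under every admissible step of (2).*

**Remark 1.** By Theorem 1, any $\beta$ that some schedule destabilizes on $m$ clients is also destabilized by round robin on $m+O_\kappa(m^{1/3})$ clients. By Theorem 2(a), condition (1) is strictly conservative on every finite network. The margin is small when degrees are large, and the two parts (b) show that this is unavoidable.

### C. Optimization Analysis

**Primary Challenges.** The average model is handled by the auxiliary sequence of [1]. The disagreement between clients has no evident one-step contraction, so we derive its decay from a summability estimate. For divergence, we must show that an instability orthogonal to the average eventually reaches the average.

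**Theorem 3.** *Let Assumptions 1–4 hold, and let $\beta$ satisfy the condition of Theorem 1(a) or Theorem 2(a). There is a constant $\Gamma$, depending only on $\beta,\kappa,\tau,\delta$ and on $m$ or $\Delta$ respectively, with the following property. If $K\eta\lambda\le\frac12$ and $K\eta LB\Gamma\le\frac14$, then with $\tilde\eta=K\eta/(1-\beta)$,*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\bar x^t)\|^2+\frac{L^2}m\sum_i\|x_i^t-\bar x^t\|^2\Big]\le\frac{20D}{\tilde\eta T}+\frac{20L\tilde\eta\sigma^2}{mK}+48(\Gamma K\eta L)^2(\sigma^2+G^2).$$

**Theorem 4.** *Let $\beta$ and the schedule be as in Theorem 2(b). Give every client the same convex, $1$-smooth, Lipschitz loss on $\mathbb R$, with*
$$f'(x)=\max\{-1,\min\{x,3m\}\}.$$
*Start at the minimizer $0$ and add independent $N(0,\sigma^2)$ noise to the gradients. For every $\sigma>0$, $\eta>0$, $K\ge1$ and $0\le\lambda<1/\eta$, almost surely $\bar x^t\to-\infty$. In particular, $|f'(\bar x^t)|=1$ for all large $t$.*

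**Remark 2.** For $\tilde\eta=\sqrt{mK/T}$ and large $T$, Theorem 3 gives $20(D+L\sigma^2)/\sqrt{mKT}+O(1/T)$. The network enters only the second term and the required size of $T$. Theorem 4 shows that above the round-robin bound, neither a small learning rate nor the proximal penalty restores convergence.

## V. Examples

Each graph below has a labeling with $n=\Delta+1$ that uses all its edges. The last column is $1/(1+2\cos(\pi/n))$, rounded upward. These values come from Theorem 2(b) with $\kappa=0$; we report no simulations.

| Graph | Label | $n$ | Unstable for $\beta$ above |
|---|---|---|---|
| Ring, $m$ divisible by $3$ | $i \bmod 3$ | 3 | 0.5 |
| $10\times10$ periodic grid | $i_1+2i_2 \bmod 5$ | 5 | 0.3820 |
| Hypercube, $m=128$ | see below | 8 | 0.3512 |
| Complete, $m=100$ | $i$ | 100 | 0.3335 |

On a $k$-dimensional torus with side divisible by $2k+1$, use the label $\sum_j j\,i_j \bmod (2k+1)$.

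On a hypercube of dimension $\Delta\ge3$, let $n=2^k$ be the largest power of two not exceeding $\Delta+1$. Assign the nonzero vectors of $\mathbb F_2^k$ to $n-1$ of the coordinates, and keep only edges in those directions. Label each vertex by the sum of the vectors at its nonzero coordinates, and identify $\mathbb F_2^k$ with $\mathbb Z_n$ by any bijection.

For both families and $\kappa=0$, Theorem 2 gives $\beta_*=\frac13+\Theta(\Delta^{-2})$.

## VI. Discussion

### A. Large $\beta$ in practice

Our worst-case results do not contradict the experiments of [1]. If $\|W_t-J\|\le\psi$ in every round and $(1+2\beta)\psi<1$, the triangle inequality shows that (2) reaches consensus. For a fixed matrix, an eigenvalue $w$ gives the characteristic polynomial $\zeta^2-w(1+\beta)\zeta+w\beta$, whose roots lie in the open unit disk exactly when $-1/(1+2\beta)<w<1$. Large $\beta$ is thus usable under such extra conditions, but joint connectivity does not suffice.

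### B. The spectral gap in the bound of [1]

Theorem 1 of [1] states a bound with no dependence on the network. Some dependence, such as our $\Gamma$, is necessary. Take $m=2$, $K=1$, $\sigma=0$, $\bar x^0=0$, $f_1'(x)=x-1$ and $f_2'(x)=3x+1$. The stated bound is then $O(\eta^2)$, uniformly in $T$. With $W=I$ and small $\eta$, the clients converge to $1$ and $-1/3$, so the averaged squared gradient tends to $4/9$. At a fixed large $T$, the violation persists by continuity for connected $W$ near $I$.

The proof in [1] replaces $x_{i,0}^t-\bar x^t$ by $\beta(\bar x^t-\bar x^{t-1})$, which presumes consensus. We do not use that theorem.

## VII. Conclusion

We have determined the extrapolation threshold of DFedCata through its $m^{-2}$ term and shown that round robin is asymptotically the worst schedule. We have not determined the exact threshold for a given $m$, or the best constant in the degree bound. In particular, whether round robin is exactly the worst schedule for all large $m$ remains open.

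# Appendix

- **Appendix A:** Theorems 1(a) and 2(a).
- **Appendix B:** Theorems 1(b) and 2(b), and Proposition 1.
- **Appendix C:** Theorems 3 and 4.

## A. Proofs for the Safe Range

Put $\omega=1-\kappa$, so that $s=2/\omega-1$, and write $W_t=I-\omega(I-P_t)$. The matrix $P_t$ is symmetric and positive semidefinite, has nonnegative off-diagonal entries, and fixes $\mathbf 1$. It is therefore stochastic, and $0\preceq P_t\preceq I$. For a solution of (2) we use the following notation.

| Notation | Formula | Meaning |
|---|---|---|
| $v^t$ | $x^t-x^{t-1}$ | velocity |
| $a^t$ | $v^{t+1}-v^t$ | acceleration |
| $y^t$ | $x^t+\beta v^t$ | extrapolated point |
| $d^t$ | $x^{t+1}-y^t=-\omega(I-P_t)y^t=(1-\beta)v^t+a^t$ | averaging step |
| $p^t$ | $P_ty^t=y^t+d^t/\omega$ | meeting point |
| $H_t$ | $\langle y^t,P_t(I-P_t)y^t\rangle\ge0$ | dissipation |
| $N_t$ | $\Vert x^t\Vert^2+\Vert x^{t-1}\Vert^2$ | size of the state |

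Since $0\preceq P_t\preceq I$,
$$\|P_td^t\|^2\le\omega^2H_t,\qquad \langle p^t,(I-P_t)p^t\rangle\le H_t.\tag{3}$$
We also write $\Phi(u)=u|u|$, which satisfies $|\Phi(u')-\Phi(u)|\le(|u|+|u'|)|u'-u|$.

### 1) Important lemmas

**Lemma 1 (Energy).** *Let $E_t=\|x^t\|^2-\beta\|x^{t-1}\|^2+s(1-\beta)\|v^t\|^2$. Then*
$$E_{t+1}-E_t=s\beta\big(\mu(\beta)\|v^t\|^2-\|a^t\|^2\big)-2\omega H_t.$$

*Proof.* From $\langle d^t,p^t\rangle=-\omega H_t$ we get $\|x^{t+1}\|^2=\|y^t\|^2-s\|d^t\|^2-2\omega H_t$. Substitute
$$\|y^t\|^2=(1+\beta)\|x^t\|^2-\beta\|x^{t-1}\|^2+\beta(1+\beta)\|v^t\|^2,$$
$$\|d^t\|^2=(1-\beta)\|v^{t+1}\|^2-\beta(1-\beta)\|v^t\|^2+\beta\|a^t\|^2,$$
and use $s\beta\mu(\beta)=\beta(1+\beta)-s(1-\beta)^2$. ∎

**Lemma 2 (Rank weights).** *For real $\ell\ge1$, put $\varphi=\pi/(m+2\ell)$ and $\alpha=(1+2/\ell^2)^{-1}$. For $r=1,\dots,m$, define*
$$g(r)=-\sin\varphi\,\cot\big((r+\ell-\tfrac12)\varphi\big),\qquad b(r)=\sqrt{\sin^2\varphi+g(r)^2}.$$
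*Then $g(m+1-r)=-g(r)$, $b(r)\le2/\ell$, and*
$$g(r')-g(r)\ge\tfrac\alpha2\big(b(r)^2+b(r')^2\big)\qquad\text{whenever } r<r'.$$

*Proof.* The angle $A_r=(r+\ell-\frac12)\varphi$ satisfies $A_{m+1-r}=\pi-A_r$ and lies in $[\ell\varphi,\pi-\ell\varphi]$. This gives the symmetry and $b(r)=\sin\varphi/\sin A_r\le\pi/(2\ell)\le 2/\ell$.

The subtraction formula for cotangents gives $\gamma:=g(r+1)-g(r)=b(r)b(r+1)\le4/\ell^2$. Since $b$ is a $1$-Lipschitz function of $g$,
$$\tfrac12\big(b(r)^2+b(r+1)^2\big)=\gamma+\tfrac12\big(b(r+1)-b(r)\big)^2\le\gamma+\tfrac12\gamma^2\le\gamma/\alpha.$$
Sum from $r$ to $r'-1$ and discard the intermediate terms $b(\cdot)^2$. ∎

A *ranking* of $h\in\mathbb R^m$ is a permutation $(r_i)$ of $1,\dots,m$ such that $h_i<h_j$ implies $r_i<r_j$. Ties may be broken arbitrarily.

**Lemma 3 (Gain in rank).** *Let $q,u\in\mathbb R^m$, and let $r,r'$ be rankings of $h=q-u/2$ and $h'=q+u/2$. Let $P$ be symmetric and stochastic, and put $e=\|Pu\|^2+\langle q,(I-P)q\rangle$. Then*
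$$\sum_i\Phi(u_i)\big(g(r_i')-g(r_i)\big)\ge\frac\alpha2\sum_iu_i^2\big(b(r_i)^2+b(r_i')^2\big)-\frac{128}{\ell^2}\,e.$$

*Proof.* Define $\xi_i=\min_l\,(u_l+2|q_l-q_i|)$. Bounding the minimum by an average gives $\xi_i\le(Pu)_i+2\sum_lP_{il}|q_l-q_i|$. By Jensen's inequality,
$$\sum_i(\xi_i)_+^2\le2\|Pu\|^2+8\sum_{i,l}P_{il}(q_l-q_i)^2\le16e.\tag{4}$$

Fix a level $\xi>0$. Call $i$ *fast* if $u_i>\xi$, and *slow* otherwise. Let $h_{(j)},q_{(j)},h'_{(j)}$ be the $j$-th smallest entries of $h,q,h'$ among the fast indices. Monotonicity of order statistics gives
$$h_{(j)}<q_{(j)}-\xi/2,\qquad h'_{(j)}>q_{(j)}+\xi/2.\tag{5}$$
Let $\rho_j$ and $\rho_j'$ be the $j$-th smallest ranks of fast indices in $r$ and $r'$. Then $\rho_j-j$ counts the slow indices ranked below $\rho_j$ in $r$, and likewise for $\rho'_j-j$ in $r'$.

*We have $\rho_j'\ge\rho_j$.* If a slow index $l$ is counted in $r$, then $h_l\le h_{(j)}$. By (5), $h_l'\le h_{(j)}+\xi<h'_{(j)}$, so $l$ is also counted in $r'$.

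*Let $i$ be the $j$-th fast index in the order of $q$. If $\xi_i\le\xi$, then $\rho_j'>\rho_j$.* Choose $l$ with $u_l+2|q_l-q_i|\le\xi$. This index is slow, and by (5),
$$h_l\ge q_i-\xi/2>h_{(j)},\qquad h_l'\le q_i+\xi/2<h'_{(j)}.$$
So $l$ is counted in $r'$ but not in $r$.

Thus $\rho_j'=\rho_j$ for at most $\#\{i:\xi_i>\xi\}$ values of $j$. Apply Lemma 2 to the other values of $j$, and the bound $b^2\le4/\ell^2$ to these. We obtain
$$\sum_{i:\,u_i>\xi}\Big[g(r_i')-g(r_i)-\tfrac\alpha2\big(b(r_i)^2+b(r_i')^2\big)\Big]\ge-\frac4{\ell^2}\,\#\{i:\xi_i>\xi\},$$
because the left side depends only on the sets $\{\rho_j\}$ and $\{\rho'_j\}$.

Multiply by $2\xi$ and integrate over $\xi>0$. By (4), this proves the claimed inequality for the indices with $u_i>0$, with error $64e/\ell^2$. For the indices with $u_i<0$, apply the same argument to $-q,-u$ and the rankings $m+1-r$, $m+1-r'$, using the symmetry of $g$. Add the two inequalities. ∎

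**Lemma 4 (Wirtinger inequality for gossip).** *Let $(h^t)_{t\ge0}$ be a sequence in $\mathbb R^m$ with square-summable increments $u^t=h^{t+1}-h^t$. Let the $P_t$ be symmetric and stochastic, with off-diagonal support in $\mathcal G$. Put*
$$u^{-1}=0,\qquad q^t=\tfrac12(h^t+h^{t+1}),\qquad e_t=\|P_tu^t\|^2+\langle q^t,(I-P_t)q^t\rangle.$$
*Then*
$$\nu\sum_{t\ge0}\|u^t\|^2\le\sum_{t\ge0}\|u^t-u^{t-1}\|^2+\varepsilon\sum_{t\ge0}e_t\tag{6}$$
*for each of the following choices:*

*(i) $\nu=\alpha^2\sin^2\varphi$ and $\varepsilon=128/\ell^2$, with $\ell,\alpha,\varphi$ as in Lemma 2;*

*(ii) $\nu=1/(8\Delta^2)$ and $\varepsilon=1/\Delta^2$.*

*Proof.* Denote the first two sums in (6) by $\mathcal U$ and $\mathcal A$.

(i) Let $r^t$ be a ranking of $h^t$. For real $g,u,u'$, Young's inequality gives
$$|g|\,|\Phi(u')-\Phi(u)|\le\alpha^{-1}(u'-u)^2+\tfrac\alpha2g^2(u^2+u'^2).$$
Summation by parts, in which all series converge absolutely, therefore gives
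$$\begin{aligned}\sum_{t,i}\Phi(u_i^t)\big(g(r_i^{t+1})-g(r_i^t)\big)&=-\sum_{t,i}g(r_i^t)\big(\Phi(u_i^t)-\Phi(u_i^{t-1})\big)\\&\le\frac{\mathcal A}\alpha+\frac\alpha2\sum_{t,i}(u_i^t)^2\big(g(r_i^t)^2+g(r_i^{t+1})^2\big).\end{aligned}$$
Bound the left side from below by Lemma 3. Since $b^2=\sin^2\varphi+g^2$, the terms in $g^2$ cancel, leaving
$$\alpha\sin^2\varphi\;\mathcal U\le\mathcal A/\alpha+128\ell^{-2}\textstyle\sum_te_t.$$
Multiply by $\alpha\le1$.

(ii) For an edge $\{i,j\}$, put $X_t=h_i^t-h_j^t$, $U_t=u_i^t-u_j^t$ and $Q_t=q_i^t-q_j^t$. The quantity $\Phi(U_t)(\operatorname{sgn}X_{t+1}-\operatorname{sgn}X_t)$ is nonnegative, and equals $2U_t^2$ when $|U_t|>2|Q_t|$. Hence it is at least $2(P_t)_{ij}(U_t^2-4Q_t^2)$. By summation by parts, its sum over $t$ is at most $\sum_t(|U_t|+|U_{t-1}|)|U_t-U_{t-1}|$.

Sum over edges, using Cauchy–Schwarz and $\sum_{\{i,j\}\in\mathcal G}(w_i-w_j)^2\le2\Delta\|w\|^2$:
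$$\sum_t\Big[\langle u^t,(I-P_t)u^t\rangle-4\langle q^t,(I-P_t)q^t\rangle\Big]\le2\Delta\sqrt{\mathcal U\mathcal A}\le\tfrac14\mathcal U+4\Delta^2\mathcal A.$$
Since $\langle u,(I-P)u\rangle\ge\frac34\|u\|^2-\|Pu\|^2$, the left side is at least $\frac34\mathcal U-4\sum_te_t$. Rearranging gives (6). ∎

**Lemma 5 (Summability).** *The constants $C_\kappa,c_\kappa$ can be chosen so that, under the condition of Theorem 1(a) or 2(a), every solution of (2) satisfies*
$$\sum_{t\ge0}\big(\|v^t\|^2+H_t\big)\le MN_0,$$
*where $M$ depends only on $\beta,\kappa$ and on $m$ or $\Delta$ respectively.*

*Proof.* Take $C_\kappa$ large enough and $c_\kappa$ small enough that either condition implies $\mu(\beta)\le1/s$. Since $\mu(1)=2/s$, the number $1/(1-\beta)$ is then bounded in terms of $\kappa$. Below, $C$ and $C_0$ denote constants depending only on $\kappa$.

It suffices to treat schedules with $W_t=I$ for all large $t$, because a given partial sum is unaffected by altering the schedule sufficiently late. Then $v^t$ decays geometrically and $H_t$ eventually vanishes. Thus
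$$V=\sum_t\|v^t\|^2,\qquad Y=\sum_t\Big(\|a^t\|^2+\frac{2\omega}sH_t\Big)$$
are finite, and $\lim E_t=(1-\beta)\|\lim x^t\|^2\ge0$. Summing Lemma 1 and using $\beta<1$ gives
$$Y\le\mu(\beta)V+E_0/(s\beta).\tag{7}$$

We now build a path whose midpoints approximate the meeting points. We have
$$p^t=x^t+\theta v^t+a^t/\omega,\qquad\theta=\beta+\frac{1-\beta}\omega\in\Big(\frac12,\,1+\frac1\omega\Big).$$
Write $\theta-\frac12=j+\gamma$ with an integer $j\ge0$ and $\gamma\in[0,1)$. Set
$$h^t=(1-\gamma)x^{t+j}+\gamma x^{t+j+1},\qquad\text{so that}\qquad u^t=(1-\gamma)v^{t+j+1}+\gamma v^{t+j+2}.$$
Each $x^{t+i}-x^t-iv^t$ is a linear combination of $a^t,\dots,a^{t+i-1}$. Consequently both $q^t-p^t$ and $u^t-d^t/(1-\beta)$ are linear combinations of $a^t,\dots,a^{t+j+1}$, with coefficients bounded in terms of $\kappa$. Together with (3), this gives
$$\sum_te_t\le C_0Y.$$

The velocities $v^0,\dots,v^{j+2}$ have squared norm at most $CN_0$, since $\|x^{t+1}\|\le2\|x^t\|+\|x^{t-1}\|$. The identity
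$$\|(1-\gamma)w+\gamma w'\|^2=(1-\gamma)\|w\|^2+\gamma\|w'\|^2-\gamma(1-\gamma)\|w'-w\|^2$$
therefore yields
$$\sum_t\|u^t\|^2\ge V-\tfrac14Y-CN_0,\qquad\sum_t\|u^t-u^{t-1}\|^2\le Y+CN_0.$$
Insert these three estimates in (6):
$$\mu_0V\le Y+CN_0,\qquad\mu_0:=\frac{\nu}{1+\nu/4+C_0\varepsilon}.\tag{8}$$
If $\mu(\beta)<\mu_0$, then (7) and (8) bound $V$, and hence $Y$, by a constant times $N_0$.

Choice (i) with $\ell=m^{1/3}$ gives $\mu_0=\pi^2m^{-2}\big(1-O_\kappa(m^{-2/3})\big)$. Choice (ii) gives $\mu_0>1/\big(8(2+C_0)\Delta^2\big)$. Enlarging $C_\kappa$ and reducing $c_\kappa$ if necessary ensures $\mu(\beta)<\mu_0$. ∎

### 2) Proof of Theorems 1(a) and 2(a)

By Lemmas 1 and 5, $E_t$ is bounded above by some $\bar E\ge0$. Hence $\|x^t\|^2\le\beta\|x^{t-1}\|^2+\bar E$, and $x^t$ is bounded. ∎

## B. Proofs for the Round-Robin Schedule

**Lemma 6 (Rotating line).** *Let $\phi\in(0,\pi)$ and $\mu(\beta)>4\sin^2(\phi/2)$. Let $\Pi_t$ be the orthogonal projection of $\mathbb C=\mathbb R^2$ onto $e^{\mathrm i\phi t}\mathbb R$. Recursion (2) on $\mathbb C$, with $W_t=I-\omega(I-\Pi_t)$, has a solution $c(\rho e^{\mathrm i\phi})^t$ with $c\ne0$ and $\rho>1$.*

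*Proof.* For $\zeta=\rho e^{\mathrm i\phi}$, put
$$y=1+\beta-\frac\beta\zeta,\qquad d=\zeta-y=\frac{(\zeta-1)(\zeta-\beta)}\zeta\ne0,\qquad p=y+\frac d\omega.$$
Consider $F(\rho)=2\operatorname{Re}(p\bar d)=|\zeta|^2-|y|^2+s|d|^2$, and write $k=4\sin^2(\phi/2)$. At $\rho=1$ we have $|y|^2=1+\beta(1+\beta)k$ and $|d|^2=k\big((1-\beta)^2+\beta k\big)$. Hence
$$F(1)=s\beta k\,\big(k-\mu(\beta)\big)<0.$$
Since $F(\rho)\to\infty$ as $\rho\to\infty$, there is $\rho>1$ with $F(\rho)=0$.

Take $c=\mathrm i\bar d$. Then $pc$ is real and $dc$ is purely imaginary, so $\Pi_t(yc\zeta^t)=pc\zeta^t$. Therefore $W_t(yc\zeta^t)=(y+d)c\zeta^t=c\zeta^{t+1}$, which is (2). ∎

**Proof of Theorems 1(b) and 2(b).** Put $\phi=\pi/n$ and define $\iota:\mathbb C\to\mathbb R^m$ by $\iota(w)_j=\operatorname{Re}\big(we^{-2\mathrm i\phi\chi(j)}\big)$. Any two label classes are joined by a perfect matching, so all have the same size. As $n\ge3$, the map $\iota$ is injective with image in $\mathbf 1^\perp$.

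The partner of $j$ has label $t-\chi(j)$, so $R_t\,\iota(w)=\iota(e^{2\mathrm i\phi t}\bar w)$. Thus $P_t=(I+R_t)/2$ satisfies $P_t\iota=\iota\Pi_t$, and $\iota$ carries the solution of Lemma 6 to a solution of (2). Theorem 1(b) is the case $n=m$.

The final formulas of Theorem 1 follow from $4\sin^2\frac\pi{2m}=2-2\cos\frac\pi m=\frac{\pi^2}{m^2}+O(m^{-4})$ and, for $\kappa=0$, from $\beta=1/(3-\mu)$. ∎

**Proof of Proposition 1.** Suppose such a form exists, and average it over all permutations of the clients. It remains positive definite and nonincreasing. Every permutation-invariant bilinear form on $\mathbf 1^\perp$ is a multiple of the inner product, so the averaged form is
$$c_1\|x^t\|^2+c_2\langle x^t,x^{t-1}\rangle+c_3\|x^{t-1}\|^2.$$
If $R$ exchanges one pair, the admissible matrix $\frac{1+\kappa}2I+\frac{1-\kappa}2R$ has both eigenvalues $1$ and $\kappa$ on $\mathbf 1^\perp$. The displayed expression is therefore nonincreasing for scalar steps with $W=1$ or $W=\kappa$. By diagonalization, it is nonincreasing for every symmetric matrix with spectrum in $\{1,\kappa\}$. This contradicts Lemma 6 for small $\phi$. ∎

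## C. Proofs for the Optimization Results

### 1) Important lemmas

**Lemma 7 (Exponential decay).** *Under Assumption 4 and the condition of Theorem 1(a) or 2(a), there is $M_1>1$, with the same dependence as $\Gamma$, such that every solution of (2) in $\mathbf 1^\perp$ started at time $k$ satisfies*
$$N_t\le M_1(1-1/M_1)^{t-k}N_k\qquad(t\ge k).$$

*Proof.* We have $\langle y^t,(I-W_t)y^t\rangle=\omega H_t+\|d^t\|^2/\omega$ and $0\preceq I-W_t\preceq2I$. Assumption 4 gives
$$\delta\|x^j\|^2\le\sum_{t=j}^{j+\tau-1}\Big(2\omega H_t+\frac2\omega\|d^t\|^2+4\|y^t-x^j\|^2\Big).$$
Here $d^t$ and $y^t-x^j$ are combinations of $v^j,\dots,v^{j+\tau}$ with coefficients at most $2$ in absolute value. Sum over $j$ and apply Lemma 5 to the shifted schedule. This gives $S_t:=\sum_{j\ge t}N_j\le M_1N_t$ for every $t\ge k$. As in Datko's argument [18], $S_{t+1}=S_t-N_t\le(1-1/M_1)S_t$, and the claim follows. ∎

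**Lemma 8 (Auxiliary sequence, from [1]).** *Let $\hat\eta=\eta\sum_{k<K}(1-\eta\lambda)^k$ and $\eta'=\hat\eta/(1-\beta)$. Define*
$$w_k=\frac{\eta(1-\eta\lambda)^{K-1-k}}{\hat\eta},\quad \bar g^t=\frac1m\sum_{i,k}w_kg_{i,k}^t,\quad \bar v^t=\bar x^t-\bar x^{t-1},\quad z^t=\bar x^t+\frac\beta{1-\beta}\bar v^t.$$
*Then $\sum_kw_k=1$, and Algorithm 1 satisfies*
$$x_{i,k}^t-x_{i,0}^t=-\eta\sum_{j<k}(1-\eta\lambda)^{k-1-j}g_{i,j}^t,\qquad\bar v^{t+1}=\beta\bar v^t-\hat\eta\bar g^t,\qquad z^{t+1}=z^t-\eta'\bar g^t.$$

*Proof.* The first identity follows by induction on $k$. The second follows because $W_t$ preserves averages, and it implies the third. ∎

Write $U_i^t=x_{i,0}^t-x_{i,K}^t$. In each coordinate, the disagreement $\tilde x^t=(I-J)x^t$ starts at zero and obeys
$$\tilde x^{t+1}=W_t\big((1+\beta)\tilde x^t-\beta\tilde x^{t-1}\big)-W_t(I-J)U^t.\tag{9}$$

### 2) Proof of Theorem 3

Since $K\eta\lambda\le\frac12$, we have $(1-\eta\lambda)^{K-1}\ge\frac12$. Thus $\tilde\eta/2\le\eta'\le\tilde\eta$ and $w_k\le2/K$. With sums over $t<T$ and $k<K$, define
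$$S=\frac1{mK}\sum_{t,i,k}\mathbb E\|g_{i,k}^t\|^2,\qquad Z=\sum_t\mathbb E\|\nabla f(z^t)\|^2,$$
$$\Xi=\frac1{mK}\sum_{t,i,k}\mathbb E\big(\|x_{i,k}^t-z^t\|^2+\|x_i^t-z^t\|^2\big).$$
These are finite by Assumptions 1 and 2.

**(a) Bounding $\Xi$.** Lemma 8 gives $\|x_{i,k}^t-x_{i,0}^t\|^2\le K\eta^2\sum_{j<K}\|g_{i,j}^t\|^2$ for all $k\le K$. By superposition in (9), Lemma 7 and Young's convolution inequality,
$$\sum_t\|\tilde x^t\|^2\le4M_1^3\sum_t\|U^t\|^2.$$
Likewise $\sum_t\|\bar v^t\|^2\le(1-\beta)^{-2}\sum_t\|\bar U^t\|^2$. Now use the decompositions
$$x_i^t-z^t=\tilde x_i^t-\tfrac\beta{1-\beta}\bar v^t,\qquad x_{i,k}^t-z^t=(x_{i,k}^t-x_{i,0}^t)+(1+\beta)\tilde x_i^t-\beta\tilde x_i^{t-1}-\tfrac{\beta^2}{1-\beta}\bar v^t.$$
They give $\Xi\le(\Gamma K\eta)^2S$ for some $\Gamma\ge1/(1-\beta)$ depending only on $M_1$ and $\beta$.

Assumptions 1–3 give $S\le T\sigma^2+2L^2\Xi+2TG^2+2B^2Z$. Using $K\eta LB\Gamma\le\frac14$ to absorb the term in $\Xi$, we obtain
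$$L^2\Xi\le TR+\tfrac14Z,\qquad R:=4(\Gamma K\eta L)^2(\sigma^2+G^2).\tag{10}$$

**(b) Descent.** Let $F^t=\frac1m\sum_{i,k}w_k\nabla f_i(x_{i,k}^t)$. The difference $\bar g^t-F^t$ is a sum of orthogonal martingale increments. Given the earlier rounds, it has mean zero and second moment at most $2\sigma^2/(mK)$. Since $L\eta'\le\frac14$, smoothness gives
$$\mathbb Ef(z^{t+1})\le\mathbb Ef(z^t)-\frac{\eta'}2\mathbb E\|\nabla f(z^t)\|^2+\frac{\eta'}2\mathbb E\|F^t-\nabla f(z^t)\|^2+\frac{2L\eta'^2\sigma^2}{mK}.$$
Jensen's inequality gives $\sum_t\mathbb E\|F^t-\nabla f(z^t)\|^2\le2L^2\Xi$. Summing and applying (10),
$$Z\le\frac{4D}{\eta'}+\frac{8TL\eta'\sigma^2}{mK}+4TR.$$
The left side of Theorem 3 is at most $(2Z+2L^2\Xi)/T\le\frac52Z/T+2R$. Substituting the bound on $Z$ completes the proof. ∎

### 3) Proof of Theorem 4

**(a) The noise excites the unstable solution.** On $\mathbf 1^\perp\times\mathbf 1^\perp$, let $A_t(x,x')=\big(W_t((1+\beta)x-\beta x'),\,x\big)$. By Appendix B, $A_{2n-1}\cdots A_0$ has the eigenvalue $\rho^{2n}$ with $\rho>1$. A left eigenvector yields nonzero linear functionals $l_t$, of period $2n$, with $l_{t+1}A_t=\rho l_t$.

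The functionals $b_t(w)=l_{t+1}(W_tw,0)$ on $\mathbf 1^\perp$ do not all vanish. Otherwise $\rho l_t(x,x')=l_{t+1}(0,x)$ for all $t$. Setting $x=0$ would give $l_t(0,\cdot)=0$ for all $t$, and then $l_t=0$.

By (9), $\psi_t=l_t(\tilde x^t,\tilde x^{t-1})$ satisfies $\psi_{t+1}=\rho\psi_t-b_t((I-J)U^t)$. Since $f'$ is bounded, $U^t$ is a uniformly bounded vector plus a nondegenerate isotropic Gaussian vector, and these Gaussian vectors are i.i.d. Hence $\Psi=\lim\rho^{-t}\psi_t$ exists almost surely, and
$$\rho^t\Psi=\psi_t+B_t+G_t.$$
Here $|B_t|$ is at most a deterministic constant $C$. The variable $G_t$ is a centered Gaussian, independent of the history $\mathcal F_t$ before round $t$, whose variance is positive and periodic in $t$. By the symmetry of $G_t$,
$$\Pr(\Psi\ne0\mid\mathcal F_t)\ge\Pr(G_t>C)\ge p_0$$
for some $p_0>0$ independent of $t$. Lévy's zero–one law gives $\Psi\ne0$ almost surely.

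**(b) The average escapes.** Almost surely, the noise in round $t$ is $O(\log t)$. By Lemma 8, the local displacements and $\bar v^t$ are then $O(\log t)$, and $\bar x^t=O(t\log t)$.

By (a), there is a random $c>0$ such that at least one of any two consecutive late rounds has $\|\tilde x^{t+1}\|\ge c\rho^t$. In such a round, (9) shows that the starting points $x_{i,0}^t$ also have exponentially large disagreement. A vector $w\in\mathbf 1^\perp$ has an entry at least $\|w\|/(2m)$. So some client has all its local iterates above $3m$, and the weighted average $F^t$ of the true gradients satisfies
$$F^t\ge\frac{3m-(m-1)}m>2.$$
In all remaining rounds $F^t\ge-1$. Lemma 8 and the strong law of large numbers now give $z^t\le-\eta't/2+o(t)$. Since $\bar x^t-z^t=O(\log t)$, we conclude that $\bar x^t\to-\infty$. ∎
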